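# Local Upper Bounds for Arbitrary Ordering Cones: Nearly Instance-Optimal Numbers of Scalarizations

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the componentwise ordering, local upper bounds tie the number of scalarized problems that an algorithm solves to the size of its output. For other ordering cones, finite local upper bound sets need not exist. We show that the guarantee survives in approximate form for every closed pointed solid convex cone in $\mathbb R^q$ and every compact, possibly nonconvex, image set.

Take any family of increasing scalarizing functions that is closed under shifts and contains the Pascoletti–Serafini functions and a conic hypervolume scalarization. Suppose that the image set stays $\varepsilon$ below the top of the normalized initial box. We give a randomized algorithm that computes an enclosure of width at most $3\varepsilon$. With $T=O(q^2\log(q/\varepsilon))$, its expected number of scalarizations is at most $2T$ times the number that any correct algorithm using this family needs on the same instance for accuracy $\varepsilon/(21T)$. A deterministic algorithm computes approximate local upper bound sets that are no larger than the smallest ones for a comparably finer accuracy. Only exact solver calls are counted. For Pascoletti–Serafini calls alone, neither the logarithmic overhead nor some loss of accuracy can be avoided in general.

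*Keywords:* vector optimization, local upper bound, ordering cone, enclosure, instance optimality

*MSC:* 90C29, 90C26, 90C60

## 1. Introduction

This paper asks how many scalarized problems must be solved to enclose the nondominated set of a nonconvex vector optimization problem with an arbitrary ordering cone. We seek an answer for each individual instance, not only for the worst one.

For the nonnegative orthant and a finite nondominated set $N$, local upper bounds give such an answer. The region not dominated by $N$ is the union of the search zones of a finite set $U(N)$, and about $|N|+|U(N)|$ subproblems suffice to find $N$ and to prove that nothing is missing [10]. Ehlers [3] obtained an essentially optimal bound of this kind for feasibility tests on an integer grid. For continuous problems, the same concept underlies algorithms that compute enclosures [5, 7]; see [4] for a survey.

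Eichfelder and Ulus [6] extended local upper bounds to closed pointed solid convex cones. They recovered the classical theory for simplicial cones. They also showed that a cone with four facets in $\mathbb R^3$ can force an infinite local upper bound set for a single point, and concluded that the concept may be of limited computational use beyond the simplicial case. Branch-and-bound methods [19] and representations [18] have been studied for non-standard cones as well.

Allowing an error $\varepsilon$ restores finiteness, since one can test every point of a grid. But a grid does not adapt to the instance. For the orthant and multiplicative errors, approximate Pareto sets of nearly minimum size are constructed in [2, 17], following [14]. For two objectives, the number of solver calls in [2] is linear in the minimum size, while the method given there for an arbitrary number of objectives runs through a grid. We are not aware of an instance-wise bound on the number of calls for nonconvex problems with a general ordering cone.

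We prove two such bounds. Both assume a compact image set inside a known box and an exact solver, and both count only solver calls.

Theorem 3.7 concerns approximate local upper bound sets. A deterministic algorithm computes attainable points $Z$ and local upper bounds $U$ of accuracy $\varepsilon$. Neither set is larger than its counterpart in any such pair whose accuracy is finer by a factor $O(q^2\log(q/\varepsilon))$. For fixed $q$, the algorithm solves $O(\log(1/\varepsilon))$ Pascoletti–Serafini problems per output point.

Theorem 4.2, our main result, makes the comparison with all correct algorithms that use a given family of increasing scalarizing functions. These include algorithms tailored to the instance. The family must be closed under shifts and contain the Pascoletti–Serafini functions, and the image set must stay $\varepsilon$ below the top of the box. If the family also contains a conic hypervolume scalarization, we lose a factor $O(q^2\log(q/\varepsilon))$ in the accuracy and in the expected number of calls. The constants are absolute. In particular, they do not depend on the number of facets of the cone, or on whether it is polyhedral.

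The main obstacle is that a general cone induces no lattice order, so there is no ideal point and no coordinatewise rounding. We replace these tools by a descent procedure (Theorem 3.5). Its output nearly dominates a member of every sufficiently accurate representation, including the unknown smallest one. The way we count these outputs resembles the use of center capturing vertices for the asymmetric $k$-center problem [13].

Section 2 contains the definitions and the benchmark. Section 3 treats approximate local upper bounds, and Section 4 the application to enclosures. Lower bounds follow in Section 5.

## 2. Basic definitions and preliminaries

For an ordering cone $K\subseteq\mathbb R^q$ we write $z\le z'$ if $z'-z\in K$, and $z<z'$ if $z'-z\in\operatorname{int}K$. We put $[z,z']:=(z+K)\cap(z'-K)$, and $K^+$ denotes the dual cone. A set $Q$ is an *upper set* if $Q+K=Q$.

For $x\in\operatorname{int}K$ we use the norm
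$$\|z\|_x:=\min\{t\ge0\mid -tx\le z\le tx\}.$$
A *$\delta$-net* of a set is a subset that comes within distance $\delta$ of each of its points. By the usual volume argument, every subset of a ball of radius $\rho$ has a $\delta$-net with at most $(1+2\rho/\delta)^q$ points.

### 2.1. Problem definition and scalarizations

We consider the problem
$$\min_{x\in S}\ g(x)\quad\text{with respect to }\le. \tag{P}$$

**Assumption 2.1.** *The cone $K\subseteq\mathbb R^q$, $q\ge2$, is closed, pointed, solid and convex. The set $Y:=g(S)$ is nonempty and compact, and $Y\subseteq\operatorname{int}B$ for a known box $B=[0,e]$ with $e\in\operatorname{int}K$.*

This assumption holds throughout. The form of $B$ is a normalization: accuracies are measured along its diagonal $e$. Nets refer to $\|\cdot\|_e$ unless stated otherwise, and in this norm $B$ is a ball of radius $1/2$.

We write $P:=Y+K$ for the upper image and $\mathcal N$ for the set of minimal elements of $Y$. A finite set $Z\subseteq Y$ is an *$\varepsilon$-representation* if $Y\subseteq Z-\varepsilon e+K$.

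A *scalarizing function* is a lower semicontinuous function $\sigma\colon\mathbb R^q\to\mathbb R\cup\{+\infty\}$ with $\sigma(z)\le\sigma(z')$ whenever $z\le z'$. A *call* to $\sigma$ returns some minimizer of $\sigma$ over $Y$. It thereby proves that
$$E(\sigma):=\{z\mid \sigma(z)<\min\nolimits_Y\sigma\}$$
is disjoint from $P$. Note that $E(\sigma)-K=E(\sigma)$.

The basic examples are the Pascoletti–Serafini functions [16],
$$\sigma_v(z):=\min\{t\mid z\le v+te\},\qquad v\in\mathbb R^q.$$
One call to $\sigma_v$ decides whether $v\in P$ and whether $v\in\operatorname{int}P$. If $v\in P$, it returns a point of $Y$ below $v$.

### 2.2. Certificates

As is customary in the analysis of adaptive algorithms, see for instance [1], our benchmark is the shortest proof that an output is correct.

**Definition 2.2.** *Let $\mathcal F$ be a family of scalarizing functions. An* $\varepsilon$-certificate *consists of finite sets $Z\subseteq Y$ and $\Sigma\subseteq\mathcal F$ with*
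$$B\subseteq(Z-\varepsilon e+K)\cup\bigcup_{\sigma\in\Sigma}\big(\operatorname{cl}E(\sigma)+\varepsilon e\big).$$
*We denote the least possible value of $\max\{|Z|,|\Sigma|\}$ by $\operatorname{opt}_{\mathcal F}(\varepsilon)$.*

This quantity depends on $Y$ and is nonincreasing in $\varepsilon$.

An *$\mathcal F$-algorithm* knows $K$ and $B$, accesses $Y$ only by calls to functions in $\mathcal F$, and outputs some of the returned points. It is *correct for accuracy $\varepsilon$* if its output is an $\varepsilon$-representation for every instance, every choice of minimizers by the solver, and every value of its random bits.

**Lemma 2.3.** *An $\mathcal F$-algorithm that is correct for accuracy $\varepsilon$ makes at least $\operatorname{opt}_{\mathcal F}(\varepsilon)$ calls in every run on $Y$.*

*Proof.* Consider a finite run that calls the functions in $\Sigma$ and outputs $Z$. Let $y'\in\operatorname{int}B$ lie in none of the sets $E(\sigma)$, $\sigma\in\Sigma$. Then all answers are also valid for the instance $Y\cup\{y'\}$, so $y'\in Z-\varepsilon e+K$. Taking closures shows that $(Z,\Sigma)$ is an $\varepsilon$-certificate. Both $|Z|$ and $|\Sigma|$ are at most the number of calls. □

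### 2.3. A substitute for the volume of a box

We use the classical characteristic function of $K$,
$$\varphi(x):=\int_{K^+}\exp(-\lambda^\top x)\,d\lambda,\qquad \psi(x):=-\ln\varphi(x).$$
The following properties belong to the theory of barrier functions [9, 12]. We include a direct proof.

**Lemma 2.4.** *The function $\varphi$ is finite exactly on $\operatorname{int}K$. For $x\in\operatorname{int}K$, $t>0$ and $x'\ge x$, we have $\psi(tx)=\psi(x)+q\ln t$, $\psi(x')\ge\psi(x)$, and*
$$x'\le\exp\big(\psi(x')-\psi(x)\big)\,x. \tag{1}$$

*Proof.* For $x\in\operatorname{int}K$ the integrand decays exponentially on $K^+$, so $\varphi(x)$ is finite. Homogeneity and monotonicity are immediate.

Fix a Euclidean unit vector $\mu\in K^+$, and let $\Pi$ be the orthogonal projection of $K^+$ to $\mu^\perp$. As $K^+$ is closed and pointed, its fibre over $w\in\Pi$ is a ray $\{b(w)+s\mu\mid s\ge0\}$ with $b(w)\in K^+$. By Fubini's theorem,
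$$\varphi(x)=\int_\Pi\exp(-b(w)^\top x)\,dw\cdot\int_0^\infty\exp(-s\,\mu^\top x)\,ds .$$
If $x\notin\operatorname{int}K$, we can choose $\mu$ with $\mu^\top x\le0$, and then $\varphi(x)=\infty$.

If $0<x\le x'$, the first integral is no larger at $x'$ than at $x$. Hence $\varphi(x')\,\mu^\top x'\le\varphi(x)\,\mu^\top x$. Since $\mu$ was arbitrary, $\varphi(x')x'\le\varphi(x)x$, which is (1). □

The function $\chi_v(z):=\varphi(v-z)$ is convex, increasing and, by Fatou's lemma, lower semicontinuous. We call it the *hypervolume function* with reference point $v$. For $K=\mathbb R^q_+$, minimizing it means maximizing $\prod_i(v_i-z_i)$ subject to $z<v$. This is the hypervolume scalarization studied in [15].

## 3. Approximate local upper bounds

### 3.1. Definition

We relax the covering property of a local upper bound set from [6, Definition 3.5].

**Definition 3.1.** *Finite sets $Z\subseteq Y$ and $U\subseteq B\setminus\operatorname{int}P$ form an* $\varepsilon$-pair *if*
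$$B\subseteq(Z-\varepsilon e+K)\cup(U+\varepsilon e-K).$$
*We then call $U$ an* approximate local upper bound set *for $Z$.*

Thus the search zones $u-\operatorname{int}K$ contain no attainable point, and up to shifts by $\varepsilon e$ they cover the search region of $Z$.

**Remark 3.2.** An $\varepsilon$-pair with $|Z|+|U|\le(1+1/\varepsilon)^q$ always exists. Take an $\varepsilon$-net of $B$, put its points outside $P$ into $U$, and replace each other point by a point of $Y$ below it. Moreover, every $\varepsilon$-pair yields the $\varepsilon$-certificate $(Z,\{\sigma_u\mid u\in U\})$.

### 3.2. A descent procedure

To obtain small sets, it is not enough to move to nondominated points. Consider, up to translation and scaling, $K=\mathbb R^3_+$ and
$$Y=\{(t,1-t,0)\mid 0\le t\le1\}\cup\{(0,0,\eta)\}$$
with $0<\eta\le\varepsilon$. All points are nondominated. The last one alone is an $\eta$-representation, whereas an $\varepsilon$-representation without it needs order $1/\varepsilon$ points. A useful descent must therefore accept small losses in return for large gains, and it must keep these losses from accumulating.

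**Definition 3.3.** *Let $Q$ be an upper set, $x\in\operatorname{int}K$ and $v-x\in Q$. An* improvement step with gain $\gamma$ *either returns some $h\in\operatorname{int}K$ with*
$$v-h\in Q\quad\text{and}\quad\psi(h)\ge\psi(x)+\gamma,$$
*or it* fails. *It may fail only if*
$$d\ge x\ \text{ and }\ v-d\in Q\quad\Longrightarrow\quad d\le2x. \tag{2}$$

**Lemma 3.4.** *An improvement step can be carried out in each of the following ways.*

*(a) If $Q=P$: with gain $\gamma=1/6$, by $n=1$ call to $\chi_v$.*

*(b) With gain $\gamma=1/6$, by at most $n=(2q+1)^q$ membership tests for $Q$.*

*(c) If $K$ is polyhedral with $r$ extreme rays: with gain $\gamma=1/(3q)$, by at most $n=r$ membership tests for $Q$.*

*Proof.* (a) Let the call return $y$. Since $v-x\in P$, the minimum is finite, and $h:=v-y$ maximizes $\psi$ over all $d\in\operatorname{int}K$ with $v-d\in P$. Return $h$ if $\psi(h)\ge\psi(x)+1/6$. Otherwise (2) follows from (1) and $\exp(1/6)<2$.

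(b) The set $D:=\{d\in[x,2x]\mid\|d\|_x=2\}$ lies in a ball of radius $1/2$ for $\|\cdot\|_x$. Put $\theta:=1/(2q)$, and take a $\theta$-net $D_0$ of $D$ in this norm with $|D_0|\le(2q+1)^q$. Test whether $v-h\in Q$ for each $h=d^0/(1+\theta)$ with $d^0\in D_0$. By Lemma 2.4,
$$\psi(h)-\psi(x)\ge\ln2-q\ln(1+\theta)\ge\ln2-\tfrac12>\tfrac16 .$$
Suppose that $d$ violates (2). The segment from $x$ to $d$ contains a point $d'\in D$, and $d'\le d$. Some $d^0\in D_0$ satisfies $d^0\le d'+\theta x\le(1+\theta)d'$. The corresponding $h$ lies below $d$, so its test succeeds.

(c) Scale the extreme directions $k^1,\dots,k^r$ so that $\|k^i\|_x=1/q$, and test $h=x+k^i$ for each $i$. Since $\|h\|_x=1+1/q$, inequality (1) gives a gain of at least $\ln(1+1/q)\ge1/(3q)$.

If $d$ violates (2), then $\|d-x\|_x>1$. By Carathéodory's theorem, $d-x$ is a nonnegative combination of at most $q$ of the $k^i$, so some coefficient exceeds $1$. For this index, $x+k^i\le d$ and the test succeeds. □

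Fix one of the three variants, with its numbers $\gamma$ and $n$. For a tolerance $\tau\in(0,1]$ define
$$c:=\frac{5q^2}{\gamma},\qquad T:=2c\ln\frac{3c}{\tau},\qquad \eta:=\frac\tau T,\qquad \Lambda:=\ln\frac3\eta,\qquad J:=\lceil4q\Lambda\rceil. \tag{3}$$
With $X=3c/\tau$ we have $3/\eta=2X\ln X\le X^2$. Consequently
$$1\le\Lambda\le T/c,\qquad c\ge30q^2,\qquad T\ge120,\qquad J\le T/10. \tag{4}$$

**Descent procedure.** The input is an upper set $Q\subseteq K$ and a point $y\in Q$ with $y\le e$.

1. Set $a:=y$, $x:=\eta e$ and $t:=\eta$.
2. Until $J$ steps have failed, perform an improvement step for $x$ and $v=a+(t+\eta)e$.
   - If it returns $h$, replace $(x,t)$ by $(h,\,t+\eta)$.
   - If it fails, replace $(a,x)$ by $(a-x/2,\ x/2)$.
3. Return $\bar y:=a-x+te$.

The next theorem says that, up to $\tau e$, the output is a common lower bound of an entire section of $Q$, although it belongs to $Q$ itself.

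**Theorem 3.5.** *The descent procedure stops after at most $T-2$ improvement steps and returns a point $\bar y\in Q$ with $\bar y\le y+\tau e$. Moreover, there is a point $w\in Q$ with $w+\eta e\le y+\tau e$ such that*
$$z\in Q\ \text{ and }\ z\le w+\eta e\quad\Longrightarrow\quad\bar y\le z+\tau e. \tag{5}$$

*Proof.* Both updates preserve the relations $a-x+te\in Q$ and $a\le y$. In particular, the improvement steps are well defined.

*Number of steps.* Let $M$ be the number of successful steps so far, so that $t=(M+1)\eta$. As long as $t\le1$, the inclusion $Q\subseteq K$ gives $x\le a+te\le2e$. Each success raises $\psi(x)$ by at least $\gamma$, and each failure lowers it by $q\ln2$. Hence
$$M\gamma\le\psi(2e)-\psi(\eta e)+Jq\ln2\le q\Lambda+(4q\Lambda+1)q\ln2\le4q^2\Lambda .$$
By (4), this gives $M\le4T/5$.

At a first moment with $M>4T/5$ we would still have $t\le(4T/5+2)\eta\le\tau\le1$, a contradiction. So $M\le4T/5$ throughout. It follows that $M+J\le T-2$, and that $t+\eta\le\tau$ at all times.

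Let $(a^j,x^j,t_j)$ be the state in which the $j$-th failure occurs, and let $a^{J+1}$ be the final value of $a$. Then $a^1=y$, $a^{j+1}=a^j-x^j/2$, and
$$0\le\bar y\le a^{J+1}+\tau e\le y+\tau e. \tag{6}$$

*Choice of $w$.* Consider the remaining displacements
$$R^j:=a^j-a^{J+1}+\eta e,\qquad j=1,\dots,J+1 .$$
By (6), we have $3e\ge R^1\ge\dots\ge R^{J+1}=\eta e$. Thus $\psi$ decreases by at most $q\Lambda$ along this chain, and for some $j\le J$,
$$\psi(R^j)-\psi(R^{j+1})\le q\Lambda/J\le\tfrac14<\ln\tfrac43 .$$
Now (1) gives $R^j\le\frac43R^{j+1}=\frac43R^j-\frac23x^j$, that is,
$$2x^j\le R^j. \tag{7}$$
Put $w:=a^j-x^j+t_je\in Q$. Then $w+\eta e\le y+\tau e$.

*Proof of (5).* Let $z\in Q$ with $z\le w+\eta e$. The vector $d:=a^j+(t_j+\eta)e-z$ satisfies $d\ge x^j$. Since the step failed, (2) and (7) give $d\le2x^j\le R^j$. This means $z\ge a^{J+1}+t_je$, and (6) yields $\bar y\le z+\tau e$. □

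**Corollary 3.6.** *Let descents in $Q$ start at $y^1,\dots,y^k$ and return $\bar y^1,\dots,\bar y^k$, where $\bar y^i\not\le y^j+2\tau e$ for $i<j$. Let $Z_0\subseteq Q$ be such that $Z_0-\eta e+K$ contains every $w\in Q$ with $w+\eta e\le y^j+\tau e$ for some $j$. Then $k\le|Z_0|$.*

*Proof.* By Theorem 3.5, for each $j$ there is $z^j\in Z_0$ with $z^j\le y^j+\tau e$ and $\bar y^j\le z^j+\tau e$. If $z^i=z^j$ with $i<j$, then $\bar y^i\le y^j+2\tau e$, which is excluded. □

### 3.3. Results for the general case

We find attainable points by descending in $P$. We find local upper bounds by descending in the reflected complement
$$\widetilde P:=\{z\in K\mid e-z\notin\operatorname{int}P\}.$$
Both are upper sets contained in $K$, and membership in either is decided by one Pascoletti–Serafini call.

**Algorithm 1.** Given $\varepsilon\in(0,1]$, put $\tau:=\varepsilon/4$ and $Z:=U:=\emptyset$. Run once through a finite $\tau$-net $\Gamma$ of $[\tau e,(1-\tau)e]$. For each $b\in\Gamma$ that is not yet in $(Z-2\tau e+K)\cup(U+2\tau e-K)$, test whether $b\in P$.

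- If $b\in P$, descend in $P$ from $b$ to $\bar y$, and add to $Z$ the point returned by $\sigma_{\bar y}$.
- If $b\notin P$, descend in $\widetilde P$ from $e-b$ to $\bar y$, and add $e-\bar y$ to $U$.

**Theorem 3.7.** *Let Assumption 2.1 hold. Use variant (b) of Lemma 3.4 or, for polyhedral $K$, variant (c), and let $T$ be given by (3) with $\tau=\varepsilon/4$. Then Algorithm 1 returns an $\varepsilon$-pair $(Z,U)$ after at most $nT(|Z|+|U|)$ Pascoletti–Serafini calls. For $\delta:=\varepsilon/(12T)$ and every $\delta$-pair $(Z_0,U_0)$,*
$$|Z|\le|Z_0|\qquad\text{and}\qquad|U|\le|U_0| .$$

*Proof.* A point $z$ added for $b$ lies in $Y$ and satisfies $z\le b+\tau e$. A point $u$ added for $b$ satisfies $0\le b-\tau e\le u\le e$ and $u\notin\operatorname{int}P$. So each descent adds a new point that covers $b$, at a cost of at most $n(T-2)+2\le nT$ calls.

Every $b\in B$ is within $\tau$ of $(1-2\tau)b+\tau e$, hence within $2\tau$ of $\Gamma$. Therefore $(Z,U)$ is a $4\tau$-pair.

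It remains to check the hypotheses of Corollary 3.6. Its first hypothesis holds because descents are run only for uncovered points $b$. All starting points lie below $(1-\tau)e$ and $\eta=3\delta$, so for the second it suffices to consider points $w$ with $w+3\delta e\le e$.

Let $w\in P$ be such a point. Then $w+2\delta e$ lies in $B$. It does not lie in $U_0+\delta e-K$, because $w+\delta e\in\operatorname{int}P$. Hence $w\in Z_0-\eta e+K$, and the corollary gives $|Z|\le|Z_0|$.

Let $w\in\widetilde P$ be such a point. Then $e-w-2\delta e$ lies in $B$. It does not lie in $Z_0-\delta e+K$, because $e-w\notin\operatorname{int}P$. Hence $w\in(e-U_0)-\eta e+K$. Since $e-U_0\subseteq\widetilde P$, the corollary gives $|U|\le|U_0|$. □

In variant (c), the cost per output point is $O(rq^3\log(q/\varepsilon))$, however many facets the cone has. For the solvency cones mentioned in [6] one has $r\le q^2$, so this is polynomial in $q$.

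### 3.4. Results for polyhedral cones and finite image sets

We can also measure the obstruction found in [6]. For polyhedral $K$, let $\kappa$ be the least number of facets whose intersection is $\{0\}$. Simplicial cones have $\kappa=q$, while the cone of [6, Example 3.13] has $q=3$ and $\kappa=2$.

**Proposition 3.8.** *Let $K$ be polyhedral. Every finite $Y$ has $\varepsilon$-pairs with $|Z|+|U|=O(\varepsilon^{\kappa-q})$. For some $Y$ with $\kappa$ points, every $\varepsilon$-pair has $|U|=\Omega(\varepsilon^{\kappa-q})$ as $\varepsilon\to0$. The constants depend on $K$, $e$ and $Y$.*

*Proof.* Let $\lambda^1,\dots,\lambda^p$ be the inner facet normals, and let $u$ be a maximal element of the compact set $B\setminus\operatorname{int}P$. Let $I$ be the set of indices $i$ with $(\lambda^i)^\top(u-y)=0$ for some $y\in Y\cup\{e\}$.

If some $k\in K\setminus\{0\}$ were orthogonal to all $\lambda^i$ with $i\in I$, then $u+tk\in B\setminus\operatorname{int}P$ for small $t>0$, contradicting maximality. Hence these normals have rank at least $\kappa$. The maximal elements therefore lie in finitely many affine subspaces of dimension at most $q-\kappa$. Take $Z=Y$, and let $U$ be an $\varepsilon$-net of the set of maximal elements. This proves the first claim.

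For the second, let $I$ index $\kappa$ facets that meet only in $0$. Choose a short vector $k^i$ in the relative interior of the $i$-th facet, put $y^i:=e/2-k^i$, and let $Y:=\{y^i\mid i\in I\}$. Let $F$ be a small ball around $e/2$ in the affine subspace
$$\{z\mid(\lambda^i)^\top(z-e/2)=0\text{ for all }i\in I\},$$
whose dimension is at least $q-\kappa$.

Each $z\in F$ lies outside $\operatorname{int}P$. For small $\varepsilon$, applying Definition 3.1 to $z-2\varepsilon e$ therefore gives some $u\in U$ with $k:=u-z+3\varepsilon e\in K$.

For $i\in I$ and $j\ne i$ we have $(\lambda^j)^\top(u-y^i)>0$, since $F$ and $\varepsilon$ are small. As $u\notin y^i+\operatorname{int}K$, it follows that $(\lambda^i)^\top u\le(\lambda^i)^\top y^i=(\lambda^i)^\top z$. Thus $\sum_{i\in I}(\lambda^i)^\top k=O(\varepsilon)$.

This functional is positive on $K\setminus\{0\}$, so $\|u-z\|_e=O(\varepsilon)$. Balls of radius $O(\varepsilon)$ around the points of $U$ therefore cover $F$, which proves the claim. □

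By Theorem 3.7, Algorithm 1 thus makes $O(\varepsilon^{\kappa-q}\log^{q-\kappa+1}(1/\varepsilon))$ calls on each fixed finite instance with a polyhedral cone.

## 4. Application to enclosures

As in [5, 6], the set $(L+K)\cap(U-K)$ is an *enclosure* if it contains $\mathcal N$. Its *width* is the supremum of all $t\ge0$ for which it contains two points $z$ and $z+te$.

**Lemma 4.1.** *An $\varepsilon$-representation $Z$ yields, without further calls, an enclosure of width at most $3\varepsilon$ with finite sets $L$ and $U$.*

*Proof.* Let $\Gamma$ be a finite $\varepsilon$-net of $B$, and put
$$L:=Z-\varepsilon e,\qquad U:=\{b+\varepsilon e\mid b\in\Gamma,\ b-\varepsilon e\notin Z+\operatorname{int}K\}.$$
Clearly $\mathcal N\subseteq L+K$. If $y\in\mathcal N$ and $b\in\Gamma$ is within $\varepsilon$ of $y$, then $b-\varepsilon e\le y\le b+\varepsilon e$. Minimality of $y$ gives $b+\varepsilon e\in U$, so $\mathcal N\subseteq U-K$.

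Finally, $z-\varepsilon e+te\le b+\varepsilon e$ with $z\in Z$ and $t>3\varepsilon$ would imply $b-\varepsilon e\in Z+\operatorname{int}K$. This bounds the width. □

Theorem 3.7 compares Algorithm 1 only with covers by translates of $-K$. Other scalarizations can give much shorter certificates. For example, if $K=\{z\mid Az\in\mathbb R^p_+\}$, subproblems with upper bounds on $Ag(x)$ settle a finite instance with a number of calls independent of $\varepsilon$. We now compete with all such methods at once.

Let $\mathcal F$ contain every $\sigma_v$ and be *closed under shifts*, which means that $\sigma(\cdot+te)\in\mathcal F$ for all $\sigma\in\mathcal F$ and $t\in\mathbb R$. Any family of scalarizing functions can be enlarged to meet these conditions, or to contain the functions $\chi_v$. Doing so does not increase $\operatorname{opt}_{\mathcal F}$.

For $\varepsilon\in(0,1)$ put $\tau:=\varepsilon/7$, and take a $\tau$-net $\Gamma$ of $[0,(1-\varepsilon)e]$ with $|\Gamma|\le(2/\tau)^q$. The algorithm maintains a set $Z\subseteq Y$, initially empty. We use the following terms.

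- A point $y\in Y$ is *new* if $y\notin Z-2\tau e+K$. To *insert* it, descend in $P$ from $y$ to $\bar y$, and add to $Z$ the point returned by $\sigma_{\bar y}$.
- A *zone* is a set $\{z\mid\sigma(z)<\alpha\}$, with $\sigma\in\mathcal F$ and $\alpha\in\mathbb R\cup\{+\infty\}$, that is disjoint from $Z-2\tau e+K$.
- A point $b\in\Gamma$ is *open* if $b\notin Z-6\tau e+K$ and $b$ has not been discarded.

**Algorithm 2.** While an open point exists, perform the following round.

1. Draw an open point $b$ uniformly at random and call $\sigma_b$. If the returned point is new, insert it and end the round.
2. Choose a zone $\{\sigma<\alpha\}$ that contains $b+\tau e$ for as many open points $b$ as possible. Call $\sigma$, and let $y$ be the answer. If $\sigma(y)\ge\alpha$, discard all these points $b$. Otherwise $y$ lies in the zone and is therefore new; insert it.

When no open point is left, return $Z$.

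The choice of the zone in step 2 needs no call, since it does not involve the unknown set $Y$. We do not bound its arithmetic cost.

**Theorem 4.2.** *Let Assumption 2.1 hold, and let $\varepsilon\in(0,1)$ satisfy $Y+\varepsilon e\subseteq B$. Let $\mathcal F$ be closed under shifts and contain all $\sigma_v$. Use a variant of Lemma 3.4 that is available for $K$ and $\mathcal F$, and let $T$ be given by (3) with $\tau=\varepsilon/7$.*

*Then Algorithm 2 stops with probability one and returns an $\varepsilon$-representation, which yields an enclosure of width at most $3\varepsilon$. Its output is no larger than the smallest $\varepsilon/(7T)$-representation. The expected number of calls is at most*
$$2nT\cdot\operatorname{opt}_{\mathcal F}\Big(\frac{\varepsilon}{21T}\Big).$$
*In particular, if $\mathcal F$ contains all $\chi_v$, this holds for every cone with $n=1$ and $T=60q^2\ln(630q^2/\varepsilon)$.*

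By compactness, the condition $Y+\varepsilon e\subseteq B$ holds for all small $\varepsilon$. By Lemma 2.3, the last factor in the bound is at most the number of calls made on $Y$ by any $\mathcal F$-algorithm that is correct for accuracy $\varepsilon/(21T)$.

*Proof.* *Correctness.* A point $b$ is discarded only if $b+\tau e\notin P$. Let $y\in Y$. As $y\in[0,(1-\varepsilon)e]$, some $b\in\Gamma$ is within $\tau$ of $y$. Then $b+\tau e\in P$, so $b$ is never discarded. At termination we therefore have $b\in Z-6\tau e+K$, and hence $y\in Z-\varepsilon e+K$.

*Insertions.* Only new points are inserted. By Corollary 3.6, the number of insertions is at most the size of any $\eta$-representation, where $\eta=\varepsilon/(7T)$. This proves the claim on the size of the output.

Put $\delta:=\eta/3$ and $s:=\operatorname{opt}_{\mathcal F}(\delta)$, and fix a $\delta$-certificate $(Z_0,\Sigma_0)$ with $|Z_0|,|\Sigma_0|\le s$. For $y\in Y$, the point $y+2\delta e$ lies in $B$. It lies in no set $\operatorname{cl}E(\sigma)+\delta e$, since $y+\delta e\in\operatorname{int}P$. Thus $y\in Z_0-\eta e+K$, and $Z_0$ is an $\eta$-representation. There are therefore at most $s$ insertions, which together use at most $nTs$ calls.

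*Rounds.* Call $b\in\Gamma$ *near* if $b+4\tau e\in P$, and *far* otherwise.

If step 1 draws a near point $b$, the answer satisfies $y\le b+4\tau e$. Since $b$ is open, $y$ is new. So a round in which at least half of the open points are near produces an insertion with conditional probability at least $1/2$. The expected number of such rounds is at most $2s$.

Now let $b$ be far. The point $b+(3\tau+2\delta)e$ lies in $B$. It does not lie in $Z_0-\delta e+K$, because $3\delta\le\tau$. Hence $b+(3\tau+\delta)e\in\operatorname{cl}E(\sigma)$ for some $\sigma\in\Sigma_0$. As $\sigma$ is increasing, $b+3\tau e\in E(\sigma)$, that is,
$$b+\tau e\in E(\sigma)-2\tau e .$$
Each set $E(\sigma)-2\tau e$ with $\sigma\in\Sigma_0$ is a zone at all times. Indeed, it is a strict sublevel set of a shift of $\sigma$, and it is disjoint from $P-2\tau e$.

Consider a round in which more than half of the open points are far. One of these at most $s$ zones contains $b+\tau e$ for at least a fraction $1/(2s)$ of the open points. So the round either produces an insertion or discards at least this fraction. The set of open points never grows. As in the greedy method for set covering [11], the second case can therefore occur at most $2s\ln|\Gamma|+1$ times.

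Altogether, the expected number of rounds is at most
$$3s+2s\ln|\Gamma|+1\le s\big(4+2q\ln(2/\tau)\big)\le Ts/2 .$$
Each round makes at most two calls apart from its insertion. The expected total is thus at most $(n+1)Ts\le2nTs$. □

The change of accuracy in Theorem 4.2 does not affect the order of convergence. At most scales it costs only a polylogarithmic factor.

**Corollary 4.3.** *Fix $Y$, $\mathcal F$ and a variant as in Theorem 4.2, and let $C(\varepsilon)$ be the expected number of calls of Algorithm 2.*

*(a) We have*
$$\limsup_{\varepsilon\to0}\frac{\ln C(\varepsilon)}{\ln(1/\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{\ln\operatorname{opt}_{\mathcal F}(\varepsilon)}{\ln(1/\varepsilon)},$$
*and the same holds with $\liminf$ on both sides.*

*(b) Let $\theta\in(0,1)$ and let $N$ be sufficiently large. For all but at most $\theta N$ of the integers $k\in\{1,\dots,N\}$,*
$$C(2^{-k})\le N^{2+8q/\theta}\operatorname{opt}_{\mathcal F}(2^{-k}).$$

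*Proof.* (a) The number $\delta=\varepsilon/(21T)$ is a continuous increasing function of $\varepsilon$. As $\varepsilon\to0$, we have $\ln\delta/\ln\varepsilon\to1$ and $\ln T/\ln(1/\varepsilon)\to0$. The claim follows from Theorem 4.2.

(b) By Remark 3.2, the nondecreasing function $f(k):=\log_2\operatorname{opt}_{\mathcal F}(2^{-k})$ satisfies $0\le f(k)\le q(k+1)$. Take $T$ for $\varepsilon=2^{-N}$ and put $\ell:=\lceil\log_2(21T)\rceil$. For large $N$, both $2^\ell$ and $2nT$ are at most $N^2$, and
$$\sum_{k=1}^N\big(f(k+\ell)-f(k)\big)\le\ell q(N+\ell+1)\le2\ell qN .$$
Hence at most $\theta N/2$ of these differences exceed $4\ell q/\theta$. Only a bounded number of indices violate $Y+2^{-k}e\subseteq B$. For all remaining $k$, Theorem 4.2 gives the claim. □

## 5. Lower bounds

Our bounds relax both the number of calls and the accuracy. We show that, for Pascoletti–Serafini calls, neither relaxation can be dropped in general. Both statements hold for randomized algorithms and a suitable choice of minimizers by the solver.

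**Proposition 5.1.** *Let $K=\mathbb R^2_+$, $e=(1,1)^\top$, $\mathcal F=\{\sigma_v\mid v\in\mathbb R^2\}$ and $0<\delta\le\varepsilon\le1/10$. Every $\mathcal F$-algorithm that is correct for accuracy $\varepsilon$ makes at least $\log_5\lfloor1/(10\varepsilon)\rfloor$ calls in expectation on some instance that has a $\delta$-pair with $|Z|=2$ and $|U|=3$.*

*Proof.* For $1\le j\le M:=\lfloor1/(10\varepsilon)\rfloor$ put $p_j:=\frac14+4\varepsilon j$ and
$$Y_j:=\{(t,\tfrac12+2\varepsilon-\delta t)\mid\tfrac14\le t\le p_j\}\cup\{(t,\tfrac12-\delta t)\mid p_j\le t\le\tfrac34\}.$$
The left endpoints of the two segments form a $\delta$-pair with
$$U=\{(\tfrac14,1),\ (p_j,\tfrac12+2\varepsilon-\delta p_j),\ (1,\tfrac12-\tfrac34\delta)\}.$$
Every $\varepsilon$-representation of $Y_j$ meets the lower segment, and its leftmost point there has abscissa in $[p_j,p_j+\varepsilon]$. So the output determines $j$.

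The boundary of $Y_j+K$ consists of two rays, the two segments, and a vertical step at $p_j$. A fixed line $v+\mathbb Re$ meets that step for at most one $j$. According to the piece that the line meets, the solver can therefore answer $\sigma_v$ with one of five points that do not depend on $j$.

For fixed random bits, the algorithm is then a decision tree with at most five branches per node that separates $M$ instances. Its average depth on these instances is at least $\log_5M$. Averaging over the random bits completes the proof. □

For the second bound we allow Pascoletti–Serafini calls with any direction in $\operatorname{int}K$ in place of $e$. The construction uses two orthogonal circles in $\mathbb R^4$, a configuration due to Lenz, see [8].

**Theorem 5.2.** *Let $k\ge2$ be even, let $L\subseteq\mathbb R^5$ be the Lorentz cone, and let $K=L^k\times\mathbb R_+$. For a fixed box and all small $\delta>0$, there is a finite family of instances with the following properties. The constants depend only on $k$.*

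*(a) For each instance, there are $O(\delta^{-5})$ Pascoletti–Serafini calls whose answers provide a $\delta$-representation and prove that it is one.*

*(b) Every algorithm that uses only Pascoletti–Serafini calls and is correct for some accuracy $\varepsilon<2\delta$ makes $\Omega(\delta^{-k/6})$ calls in expectation on some instance of the family.*

*Proof.* Write $L=\{(w,t)\in\mathbb R^4\times\mathbb R\mid |w|\le t\}$, where $|\cdot|$ is the Euclidean norm. Put $e_L:=(0,1)$ and $e:=(e_L,\dots,e_L,1)$. We work in the box $B=[-6e,6e]$; normalizing it divides all accuracies by $12$.

Let $G$ be the vertex set of a regular $M$-gon on the unit circle in $\mathbb R^2$, where $M:=\lceil\delta^{-1/3}\rceil-1$. Its side length $\theta\ge4/M$ satisfies $\theta^3>64\delta$. In $\mathbb R^2\times\mathbb R^2\times\mathbb R$ put
$$V:=G\times\{0\}\times\{0\},\qquad W:=\{0\}\times G\times\{\sqrt2\}.$$
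Every point of $V$ lies below every point of $W$. Call $p\in\mathbb R^5$ *heavy* if $p<a+2\delta e_L$ for two distinct $a\in W$. This is an open condition, and no point of $W$ is heavy.

*A heavy point lies above at most one point of $V$.* Let $p=(w,t)$ lie above $(w^0,0)\in V$, and put $d:=w-w^0$. Let $\nu,\nu'$ be the unit vectors from $w^0$ towards the $\mathbb R^4$-parts of two points of $W$ that witness heaviness. Then
$$\sqrt2-\nu^\top d\le|\sqrt2\,\nu-d|\le\sqrt2+2\delta-t\le\sqrt2+2\delta-|d|,$$
and likewise for $\nu'$. Adding the two inequalities gives $(2-|\nu+\nu'|)\,|d|\le4\delta$. Since $|\nu-\nu'|^2\ge\theta^2/2$, we have $|\nu+\nu'|\le2-\theta^2/8$. Hence $|d|\le32\delta/\theta^2<\theta/2$, which determines $w^0$.

*The instances.* Let $D$ be the compact set of points in $[-5e_L,5e_L]^k$ with at most $k/2$ heavy blocks, and put $o:=(-5e_L,\dots,-5e_L)$. Define
$$Y_*:=(W^k\times\{0\})\cup(D\times\{\delta\})\cup\{(o,2\delta)\},\qquad Y_\omega:=Y_*\cup\{(\omega,\delta)\}\quad(\omega\in V^k).$$
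The family consists of the sets $Y_\omega$.

(a) Take $Z=\{(\omega,\delta),(o,2\delta)\}$. Calls at these two points return attainable points below them. A point $(p,s)\in\operatorname{int}B$ outside $Z-\delta e+K$ satisfies one of three conditions:

- $s<0$;
- $s<\delta$, and $p_i\not\ge\omega_i-\delta e_L$ for some $i$;
- $p_i\not\ge o_i-\delta e_L$ for some $i$.

In the first case, the point lies strictly below $(6e_L,\dots,6e_L,0)$.

In the other two cases, use a fixed $\delta/3$-net of $[-6e_L,6e_L]$ with $O(\delta^{-5})$ points, shifted by $\delta e_L/2$. It contains a point $u_i$ with $p_i<u_i\le p_i+\delta e_L$. Then $u_i\not\ge\omega_i$ or $u_i\not\ge o_i$, respectively. Complete $u_i$ to a point $u$ with blocks $6e_L$ and with last coordinate $\delta$ or $6$, respectively. Then $(p,s)<u$.

No point of $Y_\omega$ lies strictly below any of these $O(\delta^{-5})$ points, and one call at each of them proves this.

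(b) An $\varepsilon$-representation of $Y_*$ must cover $W^k\times\{0\}$ by points with last coordinate less than $2\delta$. Each such point has at least $k/2$ blocks that are not heavy, so it covers at most $M^{k/2}$ of these $M^k$ points. Thus the algorithm makes at least $M^{k/2}$ calls on $Y_*$.

Next, let $(p,s)\notin Y_*+K$ lie above some $(\omega,\delta)$. Whenever the last coordinate of a block $p_i$ exceeds $2$, move this block towards $\omega_i$ until that coordinate equals $2$. The resulting point lies below $p$, belongs to $[-5e_L,5e_L]^k$ and has the same heavy blocks. It cannot belong to $D$, so more than $k/2$ blocks of $p$ are heavy. Consequently, $(p,s)$ lies above $(\omega,\delta)$ for at most $M^{k/2}$ choices of $\omega$.

An answer that is optimal for $Y_*$ fails to be optimal for $Y_\omega$ only if $(\omega,\delta)$ lies below a point of the search line outside $Y_*+K$. Along the line, the sets of such $\omega$ are nested. So each call distinguishes at most a fraction $M^{-k/2}$ of the instances from $Y_*$.

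Let the solver answer as for $Y_*$ whenever it can, and fix the random bits. For at least half of all $\omega$, the first $\lfloor M^{k/2}/2\rfloor$ answers agree with those for $Y_*$, so the algorithm has not stopped by then. Averaging gives an instance with at least $M^{k/2}/4=\Omega(\delta^{-k/6})$ expected calls. □

For $k\ge32$, the ratio between (b) and (a) grows like a positive power of $1/\delta$. For these cones, no algorithm based on Pascoletti–Serafini calls has polylogarithmic overhead at unchanged accuracy on all instances.

## 6. Conclusion

Finite local upper bound sets can fail to exist for non-simplicial cones, but their main algorithmic benefit persists in approximate form. Under Assumption 2.1 and in fixed dimension, approximate local upper bounds can be computed with logarithmically many scalarizations per point. Their number does not exceed the minimum for a logarithmically finer accuracy. Under the conditions of Theorem 4.2, and with the hypervolume scalarization available, one algorithm competes with all others on each instance. It loses a factor $O(q^2\log(q/\varepsilon))$ in the accuracy and in the expected number of calls, uniformly over all cones.

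Two questions remain open. For Pascoletti–Serafini calls in fixed dimension, we do not know whether a constant loss of accuracy can be combined with polylogarithmic overhead for every cone; Theorem 5.2 only excludes factors below $2$. We have also counted only solver calls, and an efficient implementation of the zone selection in Algorithm 2 will depend on the family of scalarizations.
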